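# A Sharp Threshold for the Excess Risk of Linear Models Trained on Differentially-Private, Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially-private (DP) synthetic dataset is released once and can then be used to train any number of models. We determine for which losses this reuse is free. With $n$ records, $m$ features and $N=\epsilon n/\sqrt m$, privately training a single linear model incurs excess empirical risk about $1/N$. We show that one synthetic dataset, fitted to noisy marginals, attains this rate for all regularizers and constraints, provided the loss is holomorphic on a disc slightly larger than its range of margins. If a smooth convex loss has no holomorphic extension to the disc spanned by that range, every private release is polynomially worse. For logistic regression with margins in $[-R,R]$, the threshold is exactly $R=\pi$. We also find the exact exponent at which errors in the marginals turn into excess risk.

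## 1 Introduction

A model trained on personal records can leak those records. Differential privacy offers two remedies. One can randomize the training algorithm and pay for each model separately, or one can release a private synthetic dataset and train on it with ordinary software. Following Zhou et al. (2024), we call these Training-DPML and Pre-DPML. The second lets the analyst change the features, constraints and regularizer at no further privacy cost. The question is how much accuracy this freedom costs.

**Marginal-preserving synthetic data.** Zhou et al. studied synthetic data that preserves marginals of order $d$. For logistic regression they bounded the excess risk by $O(1/d)$ plus a noise term exponential in $d$, so their bound decays only logarithmically in $n$. They also exhibited a loss for which marginals cannot do better than $1/\mathrm{polylog}(n)$. Training-DPML, by contrast, has excess risk $\tilde O(1/N)$, where $N=\epsilon n/\sqrt m$, and this is optimal for convex Lipschitz losses (Bassily et al., 2014). This leaves open whether the gap is real for the losses used in practice, and which property of a loss is responsible for it.

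**Complex singularities.** We show that the responsible property is the location of the singularities of the loss in the complex plane. The logistic loss is smooth and convex on the whole real line, but it is singular at $\pm i\pi$. Synthetic data attains the rate of private training as long as the margins are bounded by a constant less than $\pi$. Once the bound exceeds $\pi$, no private release does.

### 1.1 Our Contributions

We normalize margins to $[-1,1]$ and measure analyticity by a parameter $\theta\in(0,1]$, where $\theta=1$ corresponds to the unit disc. For logistic regression with original margins in $[-R,R]$, the critical value is $\min\{1,\frac4\pi\arctan\frac\pi R\}$.

- In Section 3.1, we show that marginals of order $O(\log(1/\nu))$ with error $\nu$ give excess risk $O(\nu^{2\theta/(1+\theta)})$, with no dependence on the dimension.
- In Section 3.2, we give one DP mechanism, independent of the loss, with excess risk $\tilde O(N^{-(1+\theta)/2})$. For $\theta=1$ this is the Training-DPML rate. That case includes logistic regression in the unit-ball setting of Zhou et al.
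- In Section 4.1, we prove our main result, the converse. If a smooth convex loss does not extend holomorphically to the open unit disc, no DP release attains the rate $N^{-1+o(1)}$. For logistic regression this happens exactly when $R>\pi$, and the best exponent is $\frac12+\Theta(1/R)$ for large $R$.
- In Section 4.2, we show that the exponent $2\theta/(1+\theta)$ cannot be improved.

The results are information-theoretic: like that of Zhou et al., our mechanism uses exhaustive search. The converse concerns the high-dimensional regime $\epsilon n\le m$. Above the threshold, our upper and lower DP exponents are close but not equal.

### 1.2 Related Work

Ullman (2015) answers many convex minimization queries by private multiplicative weights, with error bounds no better than order $n^{-1/2}$. Ding et al. (2026a,b) and Rosenblatt et al. (2026) fit synthetic data to noisy moments, with a view to smooth queries and transport distances. Perturbing polynomial statistics of a loss goes back to Zhang et al. (2012); see also Zheng et al. (2017), Balog et al. (2018), and Ferrando and Sheldon (2024). Our upper bound for $\theta=1$ is a short step from these ideas. To our knowledge, the converse and the exponents for $\theta<1$ are new.

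Several tools are borrowed. Measuring marginals through monomials is due to Barak et al. (2007), and controlling the coefficients of approximations to the sigmoid to Shalev-Shwartz et al. (2011). The adaptive step of our mechanism combines the method of Hardt et al. (2012) with the Gaussian prior of PAC-Bayes margin bounds (Langford and Shawe-Taylor, 2002). The DP lower bound is a fingerprinting argument (Bun et al., 2014) in score form (Cai et al., 2023; Lyu and Talwar, 2025). The quantity it detects is related to the factorization norms of Edmonds et al. (2020). Lemma 4.3 is a quantitative relative of the theorem of Helson et al. (1959) that only analytic functions operate on Fourier algebras. The combination of duality with complex interpolation follows work on population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017).

## 2 Notation and Background

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^m$. Constants $c,C>0$ may depend on the loss and on the fixed parameters $\theta,\lambda$, but never on $n,m,\epsilon,\delta$.

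### 2.1 Data and Marginals

A dataset $D$ consists of $n$ records $(x,y)$ from a universe $V$. Here $y\in\{\pm1\}$, and each of the $m$ features takes at most $l$ values in $[-1,1]$, where $l\ge2$. We put $z=yx/\sqrt m\in\mathbb B$ and write $\mathbb E_D$ for the average over $D$. The real and synthetic datasets are $D_r$ and $D_s$.

Let $M_k(D)=\mathbb E_D z^{\otimes k}$. For a tensor $M$ of order $k$, let $\|M\|=\sup_{w\in\mathbb B}|\langle M,w^{\otimes k}\rangle|$.

**Definition 2.1.** Two datasets are *$(d,\nu)$-close* if the averages of every monomial of degree at most $d$ in $yx_1,\dots,yx_m$ differ by at most $\nu$.

This holds whenever all marginals of order at most $d+1$ are within $\nu n$ in $\ell_1$ distance, which is the hypothesis used by Zhou et al.

### 2.2 Learning Linear Models with a Convex Loss

For a loss $\varphi:[-1,1]\to\mathbb R$ and $w\in\mathbb B$, let $L(w,D)=\mathbb E_D\varphi(\langle w,z\rangle)$. Logistic regression with unnormalized weights of norm at most $\tau$ corresponds to
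$$\varphi_R(t)=\ln(1+e^{-Rt}),\qquad R=\tau\sqrt m .$$

A *regularizer* is a proper closed convex function $\Psi:\mathbb B\to\mathbb R\cup\{\infty\}$. This includes convex constraints and the choice of a subset of features. Write $F(w,D)=L(w,D)+\Psi(w)$, and let $w_r,w_s$ minimize $F(\cdot,D_r)$ and $F(\cdot,D_s)$. The excess empirical risk is
$$\mathcal E(D_r,D_s)=\sup_{\Psi,\,w_s}\big[F(w_s,D_r)-F(w_r,D_r)\big]\ \le\ 2\sup_{w\in\mathbb B}|L(w,D_r)-L(w,D_s)|.\tag{1}$$

### 2.3 Polynomial Approximation

For $0<\theta\le1$, define the *lens*
$$\Lambda_\theta=\{\tanh(\pi\zeta/4):|\operatorname{Im}\zeta|<\theta\}.$$
It is a convex region bounded by two circular arcs through $\pm1$, and $\Lambda_1$ is the open unit disc.

**Definition 2.2.** A loss is *$\theta$-analytic* if it extends holomorphically to a neighborhood of the closure of $\Lambda_\theta$. For a loss that is real-analytic on $[-1,1]$, let $\theta(\varphi)$ be the supremum of such $\theta$.

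The poles of $\varphi_R'$ are the odd multiples of $i\pi/R$. Hence $\varphi_R$ is $\theta$-analytic exactly when $\tan(\pi\theta/4)<\pi/R$.

For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients. For $a\in\{\pm1\}^k$, let $\bar a$ be the mean of its entries and $\chi_S(a)=\prod_{i\in S}a_i$.

**Definition 2.3 (Bernstein polynomial).** For $\psi:[-1,1]\to\mathbb R$, let $B_k\psi(t)=\mathbb E\psi(\bar a)$, where $a_1,\dots,a_k$ are independent signs of mean $t$.

If $\psi(\bar a)=\sum_S c_{|S|}\chi_S(a)$ is the Fourier expansion on the cube, then
$$B_k\psi(t)=\sum_{j=0}^k\beta_{k,j}t^j,\qquad \beta_{k,j}=\tbinom kj c_j.\tag{2}$$

We use two classical results. The first is the three-lines theorem in the variable $\zeta$.

**Theorem 2.4.** If a polynomial is bounded by $A_0$ on $[-1,1]$ and by $A_1\ge A_0$ on the unit disc, then it is bounded by $A_0^{1-\theta}A_1^\theta$ on $\Lambda_\theta$.

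**Theorem 2.5 (Coppersmith and Rivlin, 1992).** There is an absolute constant $C$ such that a real polynomial of degree at most $d\le r$, bounded by $1$ at $0,1,\dots,r$, is bounded by $Ce^{Cd^2/r}$ on $[0,r]$.

### 2.4 Differential Privacy

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for all events $S$ and all $D,D'$ differing in one record. We assume $\epsilon\le1$ and $\delta\le1/2$, and put
$$N=\epsilon n/\sqrt m,\qquad N_\delta=N/\sqrt{\ln(1/\delta)} .$$

We use the following facts about zero-concentrated DP, or zCDP (Bun and Steinke, 2016). Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $\ell_2$ sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. An $\epsilon_0$-DP mechanism is $\epsilon_0^2/2$-zCDP. The parameters add under composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

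## 3 Upper Bound on the Excess Empirical Risk

### 3.1 Bounding the Risk via Marginals

**Theorem 3.1.** Let $\varphi$ be $\theta$-analytic with $\varphi''>0$ on $[-1,1]$. There is a constant $C$ such that the following holds for every $\nu\le1/2$. If $D_r$ and $D_s$ are $(C\ln(1/\nu),\nu)$-close, then
$$\mathcal E(D_r,D_s)\le C\,\nu^{2\theta/(1+\theta)}.$$

We split the loss into a polynomial with coefficients of size $e^{(1-\theta)s}$ and a remainder of size $e^{-\theta s}$. The marginals control the polynomial. Because the loss is curved, the remainder enters only through its square. Balancing the two terms gives the exponent. The formal proof is in Appendix A.2.

### 3.2 DP Synthetic Data

The next mechanism measures the polynomial part through marginals and the remainder through adaptively chosen queries. Assume $N_\delta\ge2$, and set
$$\epsilon_1=\frac{\epsilon}{4\sqrt{\ln(1/\delta)}},\quad \sigma=\frac3{n\epsilon_1},\quad d=\lceil\ln^2N_\delta\rceil,\quad T=\lceil mN_\delta\rceil,\quad \beta=\frac{n\epsilon_1}{4\sqrt T}.$$
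For $\xi\in\mathbb R^m$ and $\omega\in\{\pm1,\pm i\}$, define the query
$$q_{\xi,\omega}(z)=e^{(\|z\|^2-1)/2}\operatorname{Re}\big(\omega e^{i\langle\xi,z\rangle}\big)\in[-1,1].$$
Let $\Pi$ be the distribution under which $\xi\sim\mathcal N(0,I)$ and $\omega$ is independent and uniform.

> **Mechanism 1: Generating Synthetic Data**
>
> 1. **Measure noisy marginals.** For $1\le k\le d$, set $\hat M_k=M_k(D_r)+k\sigma G_k$, where $G_k$ has independent standard Gaussian entries.
> 2. **Measure adaptive queries.** Let $Q_1$ be uniform on $V$. For $i=1,\dots,T$, draw $q_i$ with density proportional to $\exp(\beta(\mathbb E_{D_r}q-\mathbb E_{Q_i}q))$ relative to $\Pi$, and set $Q_{i+1}\propto Q_i\exp\big(q_i\sqrt{2\ln|V|/T}\big)$. Let $\bar Q$ be the average of $Q_1,\dots,Q_T$.
> 3. **Generate.** Output a dataset $D_s\in V^n$ minimizing $\Xi(D)=N_\delta\Delta_1(D)+\sqrt{N_\delta}\,\Delta_2(D)$, where
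> $$\Delta_1(D)=\sum_{k=1}^d\frac{\|M_k(D)-\hat M_k\|}{k^4},\qquad \Delta_2(D)=\sup_\xi\frac{|(\mathbb E_D-\mathbb E_{\bar Q})e^{i\langle\xi,z\rangle}|}{1+\|\xi\|^2}.$$

**Theorem 3.2.** Mechanism 1 is $(\epsilon,\delta)$-DP. For every $\theta$-analytic loss and every $D_r$,
$$\mathbb E\sup_{w\in\mathbb B}|L(w,D_r)-L(w,D_s)|\le C\sqrt{\ln l}\;N_\delta^{-(1+\theta)/2}.$$
If Step 2 and the term $\Delta_2$ are omitted, the bound $C/N_\delta$ holds for every $1$-analytic loss.

The formal proof is in Appendix A.3. Together with (1), it gives the following.

**Corollary 3.3.** For logistic regression with $R<\pi$, synthetic data fitted to noisy marginals alone satisfies
$$\mathbb E\,\mathcal E(D_r,D_s)=O\Big(\frac{\sqrt{m\ln(1/\delta)}}{\epsilon n}\Big).$$

The same holds at every fixed $R$ for entire losses, such as the square and exponential losses.

## 4 Lower Bound on the Excess Empirical Risk

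Both lower bounds use features in $\{\pm1\}$. The risk depends on a record only through $yx$, so we take $y=1$.

### 4.1 Arbitrary Private Releases

Consider any $(\epsilon,\delta)$-DP mechanism, together with any rule that maps its output and a closed convex set $W\subseteq\mathbb B$ to a model $\hat w_W\in W$. Training on synthetic data is one such rule. Define
$$\mathcal R=\sup_{D_r,\,W}\ \mathbb E\Big[L(\hat w_W,D_r)-\min_{w\in W}L(w,D_r)\Big].$$
Here $W$ is fixed before the mechanism runs, so a bound on $\mathcal R$ is a weaker guarantee than that of Section 3.

**Theorem 4.1.** Suppose $\delta\le1/n$ and $\epsilon n\le m$.

- (i) Let $\varphi$ be convex with a Lipschitz derivative, and suppose it has no holomorphic extension to the open unit disc. There are $c>0$ and an infinite set of integers $k$, both depending only on $\varphi$, such that $\mathcal R\ge N^{-1+c}$ whenever $3^k\le N\le4^k$.
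- (ii) For logistic regression with $R>\pi$, we have $\mathcal R\ge N^{-\alpha(R)-o(1)}$ as $N\to\infty$, where
$$\alpha(R)=\inf_{0<p<1,\ 0<\phi<\pi/2}\frac{\pi\phi/R-p\ln\sin\phi-(1-p)\ln\cos\phi}{H(p)}$$
and $H$ is the binary entropy in nats. Moreover, $\alpha(R)<1$ and $\alpha(R)\le\frac12+\frac3R$.

The proof rests on the Bernstein polynomials that Zhou et al. used for their upper bound. We show that their coefficients bound the error of every private release from below.

**Proposition 4.2.** Let $\varphi$ be convex with a Lipschitz derivative. Fix $0<\lambda<1$, put $\psi(t)=\varphi'(\lambda t)$, and let $\beta_{k,j}$ be as in (2). Suppose that $\delta\le1/n$, $\epsilon n\le m$, and $N$ is sufficiently large. If $k\le\ln^2N$ and $\binom kj\le N/\ln N$, then
$$\mathcal R\ge\frac{c|\beta_{k,j}|-C}{N}.$$

Each hard task fixes some of the weights and fits the others. The data hides a random signal in the interactions of order $j$ among $k$ features, and solving the tasks reveals that signal. It remains to decide when the coefficients are large.

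**Lemma 4.3.** If $\psi$ is continuous on $[-1,1]$ and $\|B_k\psi\|_1\le e^{o(k)}$, then $\psi$ extends holomorphically to the open unit disc.

The formal proofs are in Appendices B.1 to B.3.

### 4.2 Learning from Approximate Marginals

**Theorem 4.4.** Let $\varphi$ be convex and real-analytic on $[-1,1]$ with $\varphi'(0)\ne0$, and let $\theta(\varphi)<\theta\le1$. There is $c>0$ such that, for arbitrarily small $\nu$, some datasets $D_+,D_-$ are $(d,\nu)$-close for every $d$ and satisfy
$$\frac12\sum_{\pm}\Big[L(w,D_\pm)-\min_{\mathbb B}L(\cdot,D_\pm)\Big]\ge c\,\nu^{2\theta/(1+\theta)}\qquad\text{for every }w\in\mathbb B.$$

So the exponent in Theorem 3.1 is optimal even with no regularizer. The indicator of a cell of a marginal is an average of signed monomials, so all cell frequencies of $D_+$ and $D_-$ are also within $\nu$. The bound therefore applies to every learner that receives marginals with worst-case error $\nu$ per cell. The formal proof is in Appendix B.4.

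## 5 Numerical Evaluation of the Bounds

The table evaluates the exponents for logistic regression. In each column, a larger exponent means a smaller risk. The last two columns are rounded outward.

| $R$ | Exponent of $\nu$ (Theorems 3.1, 4.4) | Exponent of $1/N$ attained (Theorem 3.2) | Limit on the exponent of $1/N$ (Theorem 4.1) |
|---|---|---|---|
| $<\pi$ | 1 | 1 | n/a |
| 5 | 0.83 | 0.85 | 0.91 |
| 10 | 0.56 | 0.69 | 0.75 |
| 30 | 0.23 | 0.56 | 0.60 |

The last column uses $(p,\phi)=(0.1,0.133)$, $(0.15,0.268)$ and $(1/4,\pi/6)$.

## 6 Conclusions and Future Work

For linear models with a smooth convex loss, the radius of analyticity of the loss decides whether reusable private data attains the rate of private training. For logistic regression, the rate $N^{-1+o(1)}$ is attainable, up to logarithmic factors in $1/\delta$, if and only if $R\le\pi$.

Three questions remain. (1) What is the exact DP exponent above the threshold? For large $R$ we place it between $\frac12+\frac{2-o(1)}R$ and $\frac12+\frac3R$. (2) How does the rate change when $\epsilon n$ is much larger than $m$? (3) Under which assumptions on the data can the exhaustive search be made efficient?

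## A Proofs in Section 3

### A.1 Splitting the Loss

**Lemma A.1.** If $\varphi$ is $\theta$-analytic, then for every $s\ge1$ we can write $\varphi=p+h$, where $p(t)=\sum_kp_kt^k$ is a real polynomial of degree at most $Cs$ and
$$\sum_k(1+k)^4|p_k|\le Ce^{(1-\theta)s},\qquad \|h\|_{C^4[-1,1]}\le Ce^{-\theta s}.$$

*Proof.* For $\theta=1$, take a Taylor polynomial.

For $\theta<1$, choose $\theta_1\in(\theta,1)$ and $\rho>1$ such that $\varphi$ is holomorphic near the closure of $\rho\Lambda_{\theta_1}$. Put $t(\zeta)=\rho\tanh(\pi\zeta/4)$ and $f(\zeta)=e^{-\zeta^2}\varphi(t(\zeta))$. Shifting the contour to $\operatorname{Im}\zeta=\pm\theta_1$ gives $|\hat f(\xi)|\le Ce^{-\theta_1|\xi|}$. Define
$$g(t(\zeta))=\frac{e^{\zeta^2}}{2\pi}\int_{-s}^s\hat f(\xi)e^{i\xi\zeta}\,d\xi,\qquad|\operatorname{Im}\zeta|<1 .$$
Then $g$ is holomorphic on $|t|<\rho$ and real on the real axis.

The interval $[-1,1]$ corresponds to a bounded real interval of $\zeta$. Fourier inversion therefore gives $\|\varphi-g\|_{C^4[-1,1]}\le Cs^4e^{-\theta_1s}\le Ce^{-\theta s}$.

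The disc $|t|\le\sqrt\rho$ corresponds to a compact subset of the strip, so $|g|\le Ce^{(1-\theta)s}$ on it. By Cauchy's estimate, the $k$-th Taylor coefficient of $g$ is at most $Ce^{(1-\theta)s}\rho^{-k/2}$. Take $p$ to be the Taylor polynomial of $g$ of degree $\lceil C's\rceil$, for a large constant $C'$. ∎

### A.2 Proof of Theorem 3.1

Fix a regularizer. Let $\kappa=\min\varphi''>0$ and $u=w_s-w_r$, and put
$$S=[F(w_s,D_r)-F(w_r,D_r)]+[F(w_r,D_s)-F(w_s,D_s)].$$
Both brackets are nonnegative, so it suffices to bound $S$.

The function $F(w,D)-\frac\kappa2\mathbb E_D\langle w,z\rangle^2$ is convex. Optimality of $w_r$ and $w_s$ thus gives $S\ge\frac\kappa2(\mathbb E_{D_r}+\mathbb E_{D_s})\langle u,z\rangle^2$. By Cauchy–Schwarz,
$$(\mathbb E_{D_r}+\mathbb E_{D_s})|\langle u,z\rangle|\le2\sqrt{S/\kappa}.$$

The regularizer cancels in $S$, so
$$S=(\mathbb E_{D_r}-\mathbb E_{D_s})\big[\varphi(\langle w_s,z\rangle)-\varphi(\langle w_r,z\rangle)\big].$$
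Apply Lemma A.1 with $s=1+\ln(1/\nu)/(1+\theta)$. For $k\le\deg p$, the tensor $M_k(D_r)-M_k(D_s)$ has $m^k$ entries of size at most $\nu m^{-k/2}$, so its norm is at most $\nu$. Therefore
$$S\le2\nu\|p\|_1+2\|h'\|_\infty\sqrt{S/\kappa}.$$
It follows that
$$S\le4\nu\|p\|_1+4\|h'\|_\infty^2/\kappa\le C\big(\nu e^{(1-\theta)s}+e^{-2\theta s}\big)\le C\nu^{2\theta/(1+\theta)}.\qquad∎$$

### A.3 Proof of Theorem 3.2

**Privacy.** The statistic $(M_k/k)_{k\le d}$ has $\ell_2$ sensitivity at most $\frac2n(\sum k^{-2})^{1/2}\le\frac3n$. So Step 1 is $\epsilon_1^2/2$-zCDP.

Changing a record changes $\mathbb E_{D_r}q$ by at most $2/n$. Each round of Step 2 is therefore $4\beta/n=\epsilon_1/\sqrt T$-DP, and the whole step is $\epsilon_1^2/2$-zCDP. Step 3 is post-processing. The mechanism is $\epsilon_1^2$-zCDP, and hence $(\epsilon,\delta)$-DP.

**Accuracy of Step 1.** Unit vectors satisfy $\|\bigotimes_iu_i-\bigotimes_iu_i'\|_2^2\le\sum_i\|u_i-u_i'\|^2$, because $1-ab\le(1-a)+(1-b)$ on $[-1,1]^2$. The Sudakov–Fernique inequality then gives $\mathbb E\|G_k\|\le k\sqrt m$. Hence
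$$\mathbb E\Delta_1(D_r)\le\sigma\sqrt m\sum_kk^{-2}\le20/N_\delta .$$

**Accuracy of Step 2.** Let $s_i(q)=\mathbb E_{D_r}q-\mathbb E_{Q_i}q$. Let $\Pi_i$ be the conditional law of $q_i$, and put $Y=\frac1T\sum_i\mathbb E_{\Pi_i}s_i$. The regret bound for multiplicative weights is $\sum_is_i(q_i)\le\sqrt{2T\ln|V|}$. So $\mathbb EY\le C\sqrt{\ln l/N_\delta}$.

The law $\Pi_i$ maximizes $\mathbb E_Ps_i-\mathrm{KL}(P\|\Pi)/\beta$ over distributions $P$. Averaging over $i$ gives, for all $P$ at once,
$$(\mathbb E_{D_r}-\mathbb E_{\bar Q})\big[\mathbb E_{q\sim P}\,q\big]\le Y+\mathrm{KL}(P\|\Pi)/\beta .$$
Taking $P=\Pi$ shows that $Y\ge0$.

Now take $P=\mathcal N(\xi,I)$ with $\omega$ fixed. Then $\mathbb E_Pq=e^{-1/2}\operatorname{Re}(\omega e^{i\langle\xi,z\rangle})$ and $\mathrm{KL}(P\|\Pi)=\|\xi\|^2/2+\ln4$. Hence $\Delta_2(D_r)\le C(Y+1/\beta)$. Since $\beta\ge\sqrt{N_\delta}/32$, we conclude that $\mathbb E\,\Xi(D_r)\le C\sqrt{\ln l}$.

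**Combining the steps.** We may assume that $N_\delta$ exceeds a constant, since the loss is bounded. Apply Lemma A.1 with $s=\frac12\ln N_\delta$, so that $\deg p\le d$. Because $\Xi(D_s)\le\Xi(D_r)$,
$$|(\mathbb E_{D_r}-\mathbb E_{D_s})\,p(\langle w,z\rangle)|\le\max_kk^4|p_k|\cdot\big(\Delta_1(D_r)+\Delta_1(D_s)\big)\le Ce^{(1-\theta)s}\,\Xi(D_r)/N_\delta .$$

Extend $h$ to a function supported in $[-2,2]$ with comparable $C^4$ norm. Then $|\hat h(\xi)|\le Ce^{-\theta s}(1+|\xi|)^{-4}$. By Fourier inversion,
$$|(\mathbb E_{D_r}-\mathbb E_{D_s})\,h(\langle w,z\rangle)|\le\big(\Delta_2(D_r)+\Delta_2(D_s)\big)\int(1+\xi^2)|\hat h(\xi)|\,d\xi\le Ce^{-\theta s}\,\Xi(D_r)/\sqrt{N_\delta}.$$
Both bounds equal $C\,\Xi(D_r)N_\delta^{-(1+\theta)/2}$, which proves the first claim.

For the second claim, take $\theta=1$ and $s=\ln N_\delta$, and bound the contribution of $h$ by $2\|h\|_\infty\le C/N_\delta$. ∎

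## B Proofs in Section 4

### B.1 Proof of Proposition 4.2

Let $A$ bound both $|\varphi'|$ and its Lipschitz constant. Put $J=\binom kj$ and $\gamma=\sqrt{1-\lambda}$. The hypotheses imply $m\ge N^2$ and $n\ge N^2$. Let $m_1=k\lceil\lambda m/k\rceil$ and $m_2=m-m_1\ge\gamma^2m/2$.

**The tasks.** A record is specified by a pair $(a,u)\in\{\pm1\}^k\times\{\pm1\}^{m_2}$. Its features are $m_1/k$ copies of $a$, followed by $u$.

For $v\in\{\pm1\}^k$, let $W_v$ consist of the vectors formed by $m_1/k$ copies of $\lambda\sqrt m\,v/m_1$, followed by any $b\in\mathbb R^{m_2}$ with $\|b\|\le\gamma$. The fixed part has squared norm at most $\lambda$, so $W_v\subseteq\mathbb B$. Writing $va$ for the entrywise product, the risk on $W_v$ and its gradient at $b=0$ are
$$L_v(b)=\mathbb E_D\,\varphi\Big(\lambda\,\overline{va}+\frac{\langle b,u\rangle}{\sqrt m}\Big),\qquad g_v=\frac{\mathbb E_D\,\psi(\overline{va})\,u}{\sqrt m}.$$
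Let $b_v$ be the answer given for $W_v$. By post-processing, the whole list $(b_v)_v$ is $(\epsilon,\delta)$-DP.

**The data.** Let $G$ be a $J\times m_2$ standard Gaussian matrix, with rows $G_S$ indexed by the $j$-element subsets of $[k]$. Put
$$s=\frac{\gamma\sqrt J}{50N},\qquad\Theta_a=s\sum_S\chi_S(a)G_S ,$$
and let $\mu_a$ be $\Theta_a$ with its entries clipped to $[-\frac12,\frac12]$. Each entry of $\Theta_a$ has standard deviation $s\sqrt J\le1/\ln N$. For large $N$, this gives
$$\mathbb E\|\mu_a-\Theta_a\|^2\le m/N^2.\tag{3}$$
Given $G$, draw the $n$ records independently. In each, $a$ is uniform and $u$ has independent entries with mean vector $\mu_a$.

**Small risk forces correlation with $\Theta$.** By the Fourier expansion of $\psi(\bar a)$, we have $\mathbb E_a\psi(\overline{va})\Theta_a=c_j\Theta_v$. Accounting for sampling error and for (3),
$$\mathbb E\big\|g_v-c_j\Theta_v/\sqrt m\big\|\le A/\sqrt n+A/N\le2A/N.\tag{4}$$

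Let $b^*=-\gamma\operatorname{sign}(c_j)\Theta_v/\|\Theta_v\|$. Convexity at $b_v$ and smoothness at $b^*$ give
$$L_v(b_v)-L_v(b^*)\ge\langle g_v,b_v-b^*\rangle-\frac A{2m}\mathbb E_D\langle b^*,u\rangle^2 .$$
The vector $b^*$ depends only on $G$. Using $\mathbb E\|G\|_{\rm op}^2\le5m$ and $s^2\le1/N$,
$$\mathbb E\langle b^*,u\rangle^2\le1+2s^2\,\mathbb E\|G\|_{\rm op}^2+2\,\mathbb E\|\mu_a-\Theta_a\|^2\le13m/N .$$
Also $\mathbb E\|\Theta_v\|\ge s\sqrt{Jm_2}/2$. Let $v$ be uniform and put $Z=\mathbb E\langle\Theta_v,b_v\rangle$. Averaging over $v$ and the data, and using (4), we obtain
$$\mathcal R\ge\frac{|c_j|}{\sqrt m}\Big(\frac{\gamma s\sqrt{Jm_2}}2-|Z|\Big)-\frac{11A}N.\tag{5}$$

**Privacy limits the correlation.** Let $\hat b_S=\mathbb E_v\chi_S(v)b_v$ and $\tilde b_a=\sum_{|S|=j}\chi_S(a)\hat b_S$. By Parseval's identity and Cauchy–Schwarz,
$$\mathbb E_a\|\tilde b_a\|^2\le\gamma^2,\qquad\|\tilde b_a\|\le\gamma\sqrt J .$$

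For a record $(a,u)$, define $Y\in\mathbb R^{m_2}$ by
$$Y_i=\frac{u_i}{1+u_i\mu_{a,i}}\,\mathbf 1\big[|\Theta_{a,i}|<\tfrac12\big].$$
Given $G$ and $a$, these entries are independent, have mean zero, and are bounded by $2$. The likelihood $\Pr[D\mid G]$ is Lipschitz in $G$. Almost everywhere, its logarithmic derivative in $G_{S,i}$ is $s\sum_{\rm records}\chi_S(a)Y_i$. Gaussian integration by parts therefore gives
$$Z=s\sum_S\mathbb E\langle G_S,\hat b_S\rangle=s^2\sum_{\rm records}\mathbb E\langle\tilde b_a,Y\rangle .$$

Fix a record and let $X=\langle\tilde b_a,Y\rangle$, so that $|X|\le2\gamma\sqrt{Jm}$. Define $X'$ with the same $a$ and $Y$, but with the mechanism run on a dataset in which this record is resampled given $G$. Given $G$, that run is independent of $(a,u)$. Hence $\mathbb EX'=0$ and $\mathbb EX'^2\le4\gamma^2$.

Apply the definition of DP to the positive and negative parts of $X$. This yields
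$$|\mathbb EX|\le\sinh(\epsilon)\,\mathbb E|X'|+4\delta\gamma\sqrt{Jm}\le8\epsilon\gamma ,$$
where we used $\sqrt{Jm}\le N\sqrt m=\epsilon n$ and $\delta\le1/n$. Consequently,
$$|Z|\le8\epsilon\gamma s^2n=\tfrac8{50}\gamma^2s\sqrt{Jm}\le\gamma s\sqrt{Jm_2}/4 .$$
Substituting into (5) gives $\mathcal R\ge cJ|c_j|/N-11A/N$. Finally, $J|c_j|=|\beta_{k,j}|$. ∎

### B.2 Proof of Lemma 4.3

We construct polynomials that approximate $\psi$ exponentially well and grow slowly on the unit disc. Define the normalized Krawtchouk polynomials $K_j$, of degree $j\le k$, by
$$\tbinom kjK_j(t)=[T^j]\ (1-T^2)^{k/2}\exp(kt\operatorname{artanh}T).$$
At $t=\bar a$ the generating function equals $\prod_i(1+Ta_i)$. So $K_j(\bar a)$ is the average of $\chi_S(a)$ over $|S|=j$, and
$$\psi(\bar a)=\sum_j\beta_{k,j}K_j(\bar a).\tag{6}$$

**Growth on the disc.** Let $1\le j\le k/2$ and $|t|\le1$. On the circle $|T|=j/k$, the generating function is at most $e^{j+j^2/k}$ in modulus. Also $\binom kj\ge(ek/j)^je^{-j^2/k}/(ej)$. Cauchy's estimate gives
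$$|K_j(t)|\le ej\,e^{2j^2/k}.\tag{7}$$

**Decay on a grid.** Fix a dyadic rational $r\in(\frac12,1)$ and a power of two $M\ge8/(1-r)$. Let $d$ range over large powers of two, and put $k=Md$.

Let $\Gamma_d$ be the set of values $\bar a\in[-r,r]$ for which $\prod_ia_i=1$. These grids have spacing $4/k$, are nested, and contain $\pm r$. On $\Gamma_d$ we have $K_{k-j}=K_j$.

Suppose that $d\le j\le k/2$ and $\bar a\in\Gamma_d$. Generate a uniform $j$-element set $S$ by drawing $j$ disjoint random pairs and keeping a random element of each. Given the pairs, the mean of $\chi_S(a)$ is zero unless every pair has equal signs.

While the first $d$ pairs are drawn, at least $(1-r)k/4$ entries of each sign remain. Each of these pairs thus has unequal signs with conditional probability at least $c_r=(1-r)^2/8$. Hence
$$|K_j|\le e^{-c_rd}\quad\text{on }\Gamma_d,\qquad d\le j\le k-d.\tag{8}$$

**Convergence.** Let $q_d=\sum_{j<d}(\beta_{k,j}+\beta_{k,k-j})K_j$. By (6)–(8) and the hypothesis,
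$$|\psi-q_d|\le e^{-c_rd+o(d)}\ \text{ on }\Gamma_d,\qquad|q_d|\le e^{2d/M+o(d)}\ \text{ on the unit disc}.$$

The grid $\Gamma_d$ has more than $Md/4$ points. Theorem 2.5 therefore gives $|q_{2d}-q_d|\le e^{-c_rd+C_0d/M+o(d)}$ on $[-r,r]$, for an absolute constant $C_0\ge4$. By Theorem 2.4, rescaled by $r$,
$$|q_{2d}-q_d|\le\exp\big(-(1-\theta)c_rd+C_0d/M+o(d)\big)\quad\text{on }r\Lambda_\theta .$$

For any $\theta<1$, this is summable once $M$ is large enough. Then $q_d$ converges uniformly on $r\Lambda_\theta$. The limit is holomorphic and equals $\psi$ on the dyadic points of $(-r,r)$, hence on the whole of that interval.

The convex domains $r\Lambda_\theta$ exhaust the unit disc as $r,\theta\to1$. The extensions agree by the identity theorem. ∎

### B.3 Proof of Theorem 4.1

**(i)** For some $\lambda<1$, the function $\psi(t)=\varphi'(\lambda t)$ has no holomorphic extension to the open unit disc. Otherwise $\varphi'$, and so $\varphi$, would have one.

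By Lemma 4.3, there is $\kappa>0$ such that $\max_j|\beta_{k,j}|\ge e^{\kappa k}$ for infinitely many $k$. For large such $k$ and $3^k\le N\le4^k$, Proposition 4.2 applies and gives $\mathcal R\ge N^{-1+c}$.

**(ii)** We first check the bounds on $\alpha(R)$. For $p=\sin\phi/(\sin\phi+\cos\phi)$, the ratio defining $\alpha(R)$ equals
$$1-\frac{\ln(\sin\phi+\cos\phi)-\pi\phi/R}{H(p)}.$$
Since $\ln(\sin\phi+\cos\phi)=\phi-O(\phi^2)$ and $R>\pi$, this is less than $1$ for small $\phi$. For $p=1/4$ and $\phi=\pi/6$, the ratio equals $\frac12+\frac{\pi^2}{6H(1/4)R}\le\frac12+\frac3R$.

Now fix $p,\phi$ and $\lambda<1$, and put $h=\pi/(\lambda R)$. Choose them so that
$$\alpha'=\frac{h\phi-p\ln\sin\phi-(1-p)\ln\cos\phi}{H(p)}$$
is less than $1$ and as close to $\alpha(R)$ as desired. The Fourier representation of $\tanh$ gives
$$\psi(t)=\frac R2\Big(\tanh\frac{\pi t}{2h}-1\Big)=-\frac R2+\frac1\lambda\int_0^\infty\frac{\sin(\xi t)}{\sinh(h\xi)}\,d\xi .$$
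For uniform $a$, we have $\mathbb E[e^{i\xi\bar a}a_1\cdots a_j]=(i\sin\frac\xi k)^j\cos^{k-j}\frac\xi k$. So for odd $k$ and odd $j$,
$$|c_j|=\frac k\lambda\,\bigg|\int_0^\infty\frac{\sin^jy\,\cos^{k-j}y}{\sinh(hky)}\,dy\bigg| .$$

The numerator is nonnegative on $[0,\pi]$. Under $y\mapsto y+\pi$ it changes sign, while the denominator grows by a factor of at least $e^{\pi hk}$. The integral is therefore at least $1-e^{-\pi hk}$ times its part over $[0,\pi]$. If $j=pk+O(1)$, restricting further to $|y-\phi|\le1/k$ gives $|c_j|\ge c\,e^{-\alpha'H(p)k}$.

Choose odd $k=(1-o(1))\ln N/H(p)$ and odd $j=pk+O(1)$ such that $\binom kj=N^{1-o(1)}$ and $\binom kj\le N/\ln N$. Then $|\beta_{k,j}|\ge N^{1-\alpha'-o(1)}$, which tends to infinity. Proposition 4.2 gives $\mathcal R\ge N^{-\alpha'-o(1)}$. ∎

### B.4 Proof of Theorem 4.4

The loss is analytic at $\pm1$ and $\theta>\theta(\varphi)$, so it has no holomorphic extension to $\Lambda_\theta$. The sets $\lambda\Lambda_\theta$ increase to $\Lambda_\theta$ as $\lambda\to1$. Hence, for some rational $\lambda<1$, the function $\psi(t)=\varphi'(\lambda t)$ has no such extension either.

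**A measure with small moments.** Let
$$\mathcal K(s)=\inf_p\big\{\|\psi-p\|_{C[-1,1]}+s\|p\|_1\big\}.$$
We claim that $\mathcal K(s)\ge s^\theta$ for arbitrarily small $s$.

Suppose not. Then for all large $i$ there is a polynomial $p_i$ with $\|\psi-p_i\|_\infty\le e^{-\theta i}$ and $\|p_i\|_1\le e^{(1-\theta)i}$. By Theorem 2.4, $|p_{i+1}-p_i|\le Ce^{-(\theta-\theta')i}$ on $\Lambda_{\theta'}$ for every $\theta'<\theta$. So $p_i$ converges to a holomorphic extension of $\psi$ on $\Lambda_\theta$, a contradiction.

Fix such an $s$, and put $\eta=s^\theta$ and $\nu=s^{1+\theta}$. As a function of $\psi$, the quantity $\mathcal K(s)$ is a seminorm on $C[-1,1]$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[-1,1]$ with
$$\|\mu\|\le1,\qquad\Big|\int t^i\,d\mu\Big|\le s\ \ (i\ge0),\qquad\int\psi\,d\mu=\eta .$$

**Two distributions.** For a small constant $\kappa>0$, construct a random pair $(T,S)\in[-1,1]\times\{0,\pm1\}$ as follows. On $S=\pm1$, let $T$ have the sub-probability law $\kappa\mu_\pm$, where $\mu=\mu_+-\mu_-$ is the Jordan decomposition.

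Since $\psi(0)\ne0$, there are two fixed points at which $t\psi(t)$ has opposite signs. On $S=0$, divide the remaining mass between these points so that $\mathbb E[T\psi(T)]=0$. This is possible when $\kappa$ is small enough.

Let $\rho=c_1\eta$ for a small constant $c_1\le1/4$, and let $m$ be large with $\lambda m$ an integer. Under $P_\pm$, the features are independent given $(T,S)$. The first $\lambda m$ have mean $T$, and the others have mean $\pm\rho S$.

Every monomial reduces to a multilinear one, whose expectation has the form $\mathbb E[T^i(\pm\rho S)^j]$. The two expectations agree for even $j$. For odd $j$, they differ by at most $2\rho s\le\nu/2$.

**No model suits both.** For $w\in\mathbb B$, let $b=\sum_{i\le\lambda m}w_i/\sqrt m\in[-1,1]$. Under the equal mixture of $P_+$ and $P_-$, the conditional mean of $\langle w,z\rangle$ given $T$ is $bT$. By Jensen's inequality,
$$\tfrac12\big(L(w,P_+)+L(w,P_-)\big)\ge\mathbb E\varphi(bT)\ge\mathbb E\varphi(\lambda T).$$
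The last step holds because the convex function $b\mapsto\mathbb E\varphi(bT)$ has derivative zero at $\lambda$.

On the other hand, let $w^\pm$ have entries $1/\sqrt m$ on the first block and $\mp1/\sqrt m$ on the second. Under $P_\pm$ and given $(T,S)$, the margin $\langle w^\pm,z\rangle$ has mean $\lambda T-(1-\lambda)\rho S$ and variance at most $1/m$. Taylor's theorem gives
$$L(w^\pm,P_\pm)\le\mathbb E\varphi(\lambda T)-(1-\lambda)\rho\kappa\eta+C(\rho^2+1/m)\le\mathbb E\varphi(\lambda T)-c\eta^2,$$
provided $c_1$ is small and $m$ is large.

Every model therefore has average excess risk at least $c\eta^2=c\,\nu^{2\theta/(1+\theta)}$. Approximating $P_\pm$ closely enough in total variation by datasets of a common size completes the proof. ∎
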